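\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newcommand{\OPT}{\mathrm{OPT}}
\DeclareMathOperator{\tr}{tr}

\title{Rows for Vertices, Columns for Edges:\\ A Short Proof that Weight Matching is Hard}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Aligning the hidden units of two neural networks by their weights leads to the sum of bilinear assignments problem (SOBLAP). The main theoretical result of \citet{ainsworth} states that, for more than two layers, this problem is NP-hard and has no polynomial-time constant-factor approximation. We prove both assertions with one short reduction, assuming only that Hamiltonian cycle is NP-complete. A weight matrix records which vertices of a graph lie on which edges. Its row permutation then chooses the vertices of a cycle, and its column permutation chooses the edges. The optimum takes one of two positive values, whose ratio can be made as large as we please. This also supplies the multiplicative gap that the original reduction lacks.
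\end{abstract}

\section{Introduction}

Weight matching reorders the hidden units of one network so that its weights agree as closely as possible with those of another. With one hidden layer this can be done in polynomial time. Two questions arise once a second hidden layer is added:
\begin{enumerate}
\item Why is it hard to permute the rows and columns of a matrix \emph{independently}?
\item Why is it still hard if we ask for only a small fraction of the optimum?
\end{enumerate}

\citet{ainsworth} approach both through the quadratic assignment problem (QAP), in which one permutation acts on rows and columns alike. They add large diagonal terms, expand the objective, and bound the cross terms to force their two permutations to coincide. For the second question they cite a QAP hardness result that rests on the PCP theorem \citep{makarychev}.

There is no need to make the permutations coincide. The vertices and edges of a graph can be renumbered independently, and doing so permutes the rows and columns of its incidence matrix. Weight matching is therefore already able to search for a subgraph. The only hardness result we use is the following.

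\begin{quote}
\textbf{Fact} \citep{karp}\textbf{.} It is NP-complete to decide whether a simple undirected graph on $n\ge3$ vertices is Hamiltonian, i.e., contains a cycle of length $n$.
\end{quote}

\paragraph{Contributions.}
\begin{enumerate}
\item \textbf{One reduction for the whole statement.} Strong NP-hardness and inapproximability, at every depth $L>2$, follow from a single exact formula for the optimum. We use neither QAP nor the PCP theorem.
\item \textbf{A multiplicative gap.} On the instances produced by the original reduction, the identity permutations are already nearly optimal (Appendix~\ref{app:related}). On ours, the identity is either optimal or worse by an arbitrarily large factor, and it is NP-hard to tell which.
\end{enumerate}

\section{Background}

Let $W_1^{(A)},\dots,W_L^{(A)}$ and $W_1^{(B)},\dots,W_L^{(B)}$ be the weight matrices of two $L$-layer perceptrons with the same architecture. Weights are rational, written in binary, and may have either sign. Write $\langle X,Y\rangle=\sum_{i,j}X_{i,j}Y_{i,j}$.

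\begin{definition}[SOBLAP \citep{ainsworth}]
Given the weights, find
\begin{equation}\label{eq:soblap}
\OPT=\max_{P_1,\dots,P_{L-1}}\;\sum_{\ell=1}^{L}\big\langle W_\ell^{(A)},\,P_\ell W_\ell^{(B)}P_{\ell-1}^\top\big\rangle ,
\end{equation}
where $P_1,\dots,P_{L-1}$ range over permutation matrices and $P_0,P_L$ are identity matrices.
\end{definition}

\begin{definition}[Approximation]
For $0<c\le1$, a \emph{$c$-approximation} is an algorithm that returns a number in $[c\cdot\OPT,\ \OPT]$ on every instance with $\OPT>0$.
\end{definition}

We ask only for a number, and only on instances with a positive optimum, which makes a hardness result stronger. An algorithm that finds good permutations yields such a number by evaluating the objective. A problem is \emph{strongly} NP-hard if it remains NP-hard for integer weights whose magnitudes are bounded by a polynomial in the dimensions.

\section{Matching Weights by Finding Cycles}

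\subsection{The Maximization Problem}

The following is Lemma~1 of \citet{ainsworth}, with NP-hardness in the strong sense and the necessary hypothesis $\mathrm{P}\ne\mathrm{NP}$ made explicit.

\begin{theorem}\label{thm:max}
For every $L>2$, SOBLAP is strongly NP-hard. Unless $\mathrm{P}=\mathrm{NP}$, it has no polynomial-time $c$-approximation for any constant $0<c\le 1$.
\end{theorem}

The depth is sharp: for $L=2$, the objective is linear in $P_1$ and we have a linear assignment problem.

In our reduction, model $B$ holds the incidence matrix of an $n$-cycle. Model $A$ offers two places to put it: the input graph, which pays $r$ per incidence, and a spare $n$-cycle, which pays $1$. Every other position carries a large penalty. The spare cycle keeps the optimum positive, and the higher rate is available exactly when the input graph is Hamiltonian. The complete proof is in Appendix~\ref{app:max}.

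\subsection{The Minimization Problem}

In their appendix, \citet{ainsworth} also state a version that minimizes a single bilinear term. It asserts strong NP-hardness and the absence of a polynomial-time approximation scheme (PTAS). Changing three numbers in our construction gives this version too (Appendix~\ref{app:min}).

\begin{theorem}\label{thm:min}
Given $d\times d$ matrices $A,B$, minimizing $\langle A,PBQ^\top\rangle$ over permutation matrices $P,Q$ is strongly NP-hard. Unless $\mathrm{P}=\mathrm{NP}$, the minimum cannot be approximated within any constant factor in polynomial time, so there is no PTAS. Both claims hold even when $A,B$ are nonnegative and the minimum is positive.
\end{theorem}

\section{Related Work}

\textbf{Making two permutations agree.}
Like \citet{ainsworth}, \citet{ermakov} uses a heavy diagonal to tie rows to columns, in a reduction from minimum bisection. \citet{soh} reduces Hamiltonian cycle to the Gromov--Wasserstein problem by a convexity argument, and then invokes a tightness theorem to pass to its bilinear relaxation. These last two results concern exact optimization.

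\textbf{Bilinear assignment.}
The closest short argument that we know is Theorem~1 of \citet{custic}, which proves inapproximability for minimizing $\langle P,Q\rangle+\langle X,P\rangle+\langle Y,Q\rangle$ with given matrices $X,Y$. Although it predates SOBLAP, this objective can be written with three layers, and negating and shifting it gives a gap for maximization. That argument starts from the NP-completeness of finding disjoint perfect matchings in two given bipartite edge sets \citep{frieze}. This is already a problem about two interacting permutations, so the difficulty is carried by Frieze's theorem. Our proof needs no such intermediate problem. It also uses no linear terms, which is why it gives Theorem~\ref{thm:min}.

\textbf{Borrowed ideas.}
Creating an arbitrary gap from Hamiltonian cycle by penalizing missing edges is due to \citet{sahni}. Our spare cycle serves the same purpose as the small cost that keeps the optimum positive in \citet{custic}. Matching a graph against a path or cycle under \emph{one} permutation is folklore; see \citet{grohe}. Describing subgraph isomorphism through relabeled incidence matrices is also an old idea (see, e.g., \citealp{gubin}), and \citet{chowdhury} compare hypergraphs by coupling their nodes and hyperedges separately. Our contribution is to combine these ideas into a direct proof for weight matching.

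\section{Discussion and Future Work}

The hardness of weight matching is present in any single matrix that lies between two hidden layers. The gap in Theorem~\ref{thm:max} uses negative weights, which SOBLAP allows and the original reduction also uses. We make no claim about approximation ratios for maximization restricted to nonnegative weights, or for the squared distance between the two weight vectors. The latter has the same optimizers as \eqref{eq:soblap}, but different ratios. Finally, these are worst-case statements. It would be useful to identify properties of trained networks that make matching provably easy.

\begin{thebibliography}{99}

\bibitem[Ainsworth et~al.(2023)]{ainsworth}
S.~K. Ainsworth, J.~Hayase, and S.~Srinivasa. Git Re-Basin: Merging models modulo permutation symmetries. In \emph{ICLR}, 2023. arXiv:2209.04836.

\bibitem[Chowdhury et~al.(2021)]{chowdhury}
S.~Chowdhury, T.~Needham, E.~Semrad, B.~Wang, and Y.~Zhou. Hypergraph co-optimal transport: Metric and categorical properties. arXiv:2112.03904, 2021.

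\bibitem[\'Custi\'c et~al.(2016)]{custic}
A.~\'Custi\'c, V.~Sokol, A.~P. Punnen, and B.~Bhattacharya. The bilinear assignment problem: Complexity and polynomially solvable special cases. arXiv:1605.07234, 2016.

\bibitem[Ermakov(2026)]{ermakov}
A.~Ermakov. Pattern-based matrix analysis under permutations. arXiv:2611.17674, 2026.

\bibitem[Frieze(1983)]{frieze}
A.~M. Frieze. Complexity of a 3-dimensional assignment problem. \emph{European Journal of Operational Research}, 13(2):161--164, 1983.

\bibitem[Grohe et~al.(2018)]{grohe}
M.~Grohe, G.~Rattan, and G.~J. Woeginger. Graph similarity and approximate isomorphism. arXiv:1802.08509, 2018.

\bibitem[Gubin(2007)]{gubin}
S.~Gubin. Convex and linear models of NP-problems. arXiv:0711.0086, 2007.

\bibitem[Karp(1972)]{karp}
R.~M. Karp. Reducibility among combinatorial problems. In \emph{Complexity of Computer Computations}, pp.~85--103. Plenum, 1972.

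\bibitem[Makarychev et~al.(2014)]{makarychev}
K.~Makarychev, R.~Manokaran, and M.~Sviridenko. Maximum quadratic assignment problem: Reduction from maximum label cover and LP-based approximation algorithm. \emph{ACM Transactions on Algorithms}, 10(4), 2014. arXiv:1403.7721.

\bibitem[Sahni and Gonzalez(1976)]{sahni}
S.~Sahni and T.~Gonzalez. P-complete approximation problems. \emph{Journal of the ACM}, 23(3):555--565, 1976.

\bibitem[Soh(2026)]{soh}
Y.~S. Soh. A note on the NP-hardness on quadratic optimization over doubly stochastic matrices and the Gromov--Wasserstein problem. arXiv:2611.00479, 2026.

\end{thebibliography}

\appendix
\section{Appendix}

\subsection{Extended Related Work}\label{app:related}

\textbf{Relationship with \citet{ainsworth}.}
The original reduction establishes strong NP-hardness, but it does not preserve approximation ratios. We explain why here; our proofs do not depend on this remark.

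From $d\times d$ QAP matrices $X,Y$ with entries of magnitude at most $\alpha$, and a number $\lambda>5d\alpha$, that reduction forms the minimization objective
\begin{align*}
g(P,Q)&=\langle P(X+\lambda I)Q^\top,\;Y-\lambda I\rangle\\
&=\langle PXQ^\top,Y\rangle-\lambda\langle PXQ^\top,I\rangle+\lambda\langle PQ^\top,Y\rangle-\lambda^2\tr(PQ^\top).
\end{align*}
The first three terms have total magnitude at most $d^2\alpha^2+2\lambda d\alpha<\lambda^2/2$. Hence $\max(-g)\le\lambda^2(d+\frac12)$, while $-g(I,I)\ge\lambda^2(d-\frac12)$. The identity permutations thus attain at least a fraction $(2d-1)/(2d+1)$ of the optimum, whatever $X$ and $Y$ may be.

\subsection{Proof of Theorem~\ref{thm:max}}\label{app:max}

\begin{proof}
Let $G$ be a simple graph on $n\ge3$ vertices, and let $r\ge2$ be an integer. Let $H$ be the disjoint union of $G$ and an $n$-cycle $C$, and put $d=\max(|V(H)|,|E(H)|)$. Define $d\times d$ matrices, with rows indexed by the vertices of $H$ and columns by its edges, by
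\[
A_{v,e}=\begin{cases}
r & \text{if } v\in e\in E(G),\\
1 & \text{if } v\in e\in E(C),\\
-2nr & \text{otherwise (the \emph{penalty})},
\end{cases}
\qquad
B_{v,e}=\begin{cases}
1 & \text{if } v\in e\in E(C),\\
0 & \text{otherwise}.
\end{cases}
\]
Any surplus rows or columns fall under ``otherwise.'' Take $W_2^{(A)}=A$ and $W_2^{(B)}=B$, and let all other weight matrices be $d\times d$ and zero. Since $L>2$, both $P=P_2$ and $Q=P_1$ are free. If $p$ and $q$ are the corresponding permutations of rows and columns, the objective is a sum of $2n$ entries of $A$:
\begin{equation}\label{eq:sum}
\langle A,PBQ^\top\rangle=\sum_{e=\{u,v\}\in E(C)}\big(A_{p(u),q(e)}+A_{p(v),q(e)}\big).
\end{equation}

If any of these entries is the penalty, the sum is at most $(2n-1)r-2nr<0$. If none is, then for each edge $e=\{u,v\}$ of $C$, the column $q(e)$ is an edge of $H$ joining the distinct vertices $p(u)$ and $p(v)$. So $p,q$ carry $C$ onto an $n$-cycle of $H$. Conversely, every $n$-cycle of $H$ is reached without penalty: map the vertices and edges of $C$ to its vertices and edges in cyclic order, and extend these two injections to permutations.

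An $n$-cycle of $H$ is connected, so it is either $C$ itself, with value $2n$, or a Hamiltonian cycle of $G$, with value $2nr$. Therefore
\[
\OPT=\begin{cases}
2nr & \text{if $G$ is Hamiltonian},\\
2n & \text{otherwise}.
\end{cases}
\]

For fixed $r$, the instance is built in polynomial time and has integer weights of magnitude $O(n)$. Taking $r=2$ proves strong NP-hardness. Taking $r>1/c$, a $c$-approximation returns more than $2n$ exactly when $G$ is Hamiltonian. If it runs in polynomial time, then $\mathrm{P}=\mathrm{NP}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:min}}\label{app:min}

\begin{proof}
In the definition of $A$, replace the three values $r,\,1,\,-2nr$ by $1,\,r,\,2nr$. The same three cases arise in \eqref{eq:sum}. A Hamiltonian cycle of $G$ now costs $2n$, the cycle $C$ costs $2nr$, and any sum containing the penalty exceeds $2nr$. The minimum is thus $2n$ if $G$ is Hamiltonian and $2nr$ otherwise. Taking $r=2$ proves strong NP-hardness. For a constant $\rho\ge1$, take $r>\rho$. A number between the minimum and $\rho$ times the minimum is then less than $2nr$ exactly when $G$ is Hamiltonian.
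\end{proof}

\end{document}
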